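\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Co{\mathcal{C}^0}
\newcommand\sP{\mathcal{P}}
\newcommand\sO{\mathcal{O}}
\DeclareMathOperator{\QM}{QM}
\renewcommand\epsilon{\varepsilon}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Remark}[equation]{Remark}
\newtheorem{Examples}[equation]{Examples}

\begin{document}
\title[Non-negative piecewise polynomials]{Non-negative piecewise polynomials and the links of vertices}
\author{Claude}
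\date{Autonomous unpublished manuscript}

\begin{abstract}
Plaumann proved that every non-negative continuous piecewise polynomial on a $1$-dimensional simplicial complex is a weighted sum of squares, the weights being products of tent functions. We show that this holds on a simplicial complex precisely when the link of every vertex is a forest. On any other complex, no finite set of weights suffices. For an arbitrary $2$-dimensional complex, we characterize the functions that have such a certificate, and we show that a fixed multiplier of degree two, or a subdivision, always produces one. In dimension one, we reduce all sums of squares to single squares and find the exact degree bound for every complex.
\end{abstract}
\maketitle

\section*{Introduction}

Let $\Delta\subset\R^n$ be a finite simplicial complex, let $v_1,\dots,v_m$ be its vertices, and let $E$ be the set of pairs $(i,j)$, $i<j$, for which $v_iv_j$ is an edge. The continuous functions on $\Delta$ that are polynomial on every face form an algebra $\Co(\Delta)$. By work of Billera \cite{Bi}, it is generated by the \emph{tent functions} $T_1,\dots,T_m$, which restrict to the barycentric coordinates on each face. We are interested in the cone $\sP(\Delta)$ of its non-negative elements. By a \emph{certificate} for $F\in\Co(\Delta)$ we mean an identity
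\[
F=S+\sum_{(i,j)\in E}S_{ij}T_iT_j
\]
in which $S$ and the $S_{ij}$ are sums of squares in $\Co(\Delta)$.

Plaumann \cite{Pl} observed that strictly positive functions always have a certificate, as a consequence of Putinar's theorem \cite{Pu}. His main theorem allows zeros, under the hypothesis $\dim\Delta=1$. If $\Delta$ has $e$ edges and $m_0$ isolated vertices, it provides every $F\in\sP(\Delta)$ with a certificate of degree at most $\deg(F)+6(e-1)+1$, with $2e+m_0$ squares in $S$ and two in each $S_{ij}$.

\smallskip
Our main result determines all complexes on which every non-negative function has a certificate (Thm.~\ref{thm:Main}).

\begin{Thm*}
For a simplicial complex $\Delta$, the following are equivalent:
\begin{enumerate}
\item Every non-negative $F\in\Co(\Delta)$ has a certificate.
\item The cone $\sP(\Delta)$ is finitely generated as a quadratic module.
\item The link of every vertex of $\Delta$ is a forest.
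\end{enumerate}
\end{Thm*}

Besides graphs, condition (3) covers all triangulated surfaces with boundary that have no interior vertex, and it allows any number of triangles to meet along an edge. The implication from (3) to (1) comes from a statement about all complexes of dimension two (Thm.~\ref{thm:Criterion} and Cor.~\ref{cor:All}).

\begin{Thm*}
Let $\dim\Delta\le2$ and $F\in\sP(\Delta)$. Then $F$ has a certificate if and only if, at each vertex, the positive semidefinite matrix completion problem of Def.~\ref{def:Completable} is solvable. Moreover:
\begin{enumerate}
\item If $F$ is positive at each vertex whose link contains a cycle, then $F$ has a certificate.
\item The product $F\cdot\sum_{(i,j)\in E}T_iT_j$ always has a certificate.
\item There is always a subdivision of $\Delta$ on which $F$ has a certificate.
\end{enumerate}
\end{Thm*}

From dimension two on, the degree of a certificate cannot be bounded in terms of $\Delta$ and $\deg(F)$, by a theorem of Scheiderer \cite{Sch05} (see \cite[Remark~2.3]{Pl}). In dimension one, we replace Plaumann's bounds by optimal ones, which do not grow with the number of edges (Thm.~\ref{thm:Graphs}).

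\begin{Thm*}
Let $\dim\Delta=1$ and $d\ge0$. Put $D=d+2$ if $d\equiv2\pmod4$ and $\Delta$ contains an odd cycle, and $D=2\lceil d/2\rceil$ otherwise. Every $F\in\sP(\Delta)$ of degree at most $d$ has a certificate in which $S$ and all $S_{ij}$ are single squares and all terms have degree at most $D$. For every $\Delta$ and $d$, the number $D$ is best possible, even if arbitrarily many squares are allowed.
\end{Thm*}

For a single simplex, the first theorem is due to Scheiderer. The positive answer for a triangle \cite{Sch06} and the negative answer in dimension at least three \cite{Sch00} are both used here. Further compact subsets of the plane were treated by Cimpri\v{c}, Kuhlmann and Marshall \cite{CKM}. Our task is to glue certificates, and the closest earlier work on this is \cite{Pl} together with Plaumann's study of reducible varieties \cite{Pl10}. There the components meet in finitely many points, whereas two triangles share a whole edge. We replace the constant orthogonal matrices of \cite[Prop.~2.2]{Pl10} by reflections with rational entries, as in the usual proof of Witt's theorem. The denominators are then removed by the method of Scheiderer's local-global principle \cite{Sch06}, which requires a separate construction at the complex points of the lines spanned by the edges. Our counterexamples adapt the change of sign around a loop from Example~(1) in the introduction of \cite{Pl10}. For quadratic forms on unions of coordinate subspaces, the relation between sums of squares and matrix completion is well known; see Blekherman, Sinn and Velasco \cite{BSV}.

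\section{Preliminaries}

We write $\sigma(v_{i_0},\dots,v_{i_k})$ for the simplex with the given vertices. The \emph{link} of a vertex $v$ consists of the faces $\tau$ with $v\notin\tau$ that span a face together with $v$. A \emph{forest} is a complex of dimension at most one, possibly empty, without cycles. If all links of vertices are forests, then $\dim\Delta\le2$. When one vertex plays a special role, we renumber and call it $v_0$. The \emph{degree} of $F\in\Co(\Delta)$ is the largest degree of its restriction to a face.

The tent functions sum to $1$, and a product of tent functions is zero unless the corresponding vertices span a face. For a face $\tau$, put $T_\tau=\prod_{v_i\in\tau}T_i$. If $F\in\Co(\Delta)$ vanishes on all faces of dimension less than $k$, then on each $k$-face $\tau$ it equals $T_\tau$ times a polynomial in the tent functions. Subtracting these expressions and increasing $k$, one recovers the fact that the $T_i$ generate $\Co(\Delta)$, whether or not $\Delta$ is pure.

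The \emph{quadratic module} $\QM(H_1,\dots,H_s)$ is the set of finite sums of elements $HQ^2$ with $H\in\{1,H_1,\dots,H_s\}$ and $Q\in\Co(\Delta)$. A \emph{preordering} is a quadratic module that is closed under multiplication. We put
\[
M(\Delta)=\QM\bigl(T_iT_j\mid(i,j)\in E\bigr)\subset\sP(\Delta).
\]
It is convenient to write a certificate with vectors $P,Q_{ij}\in\Co(\Delta)^N$ and the euclidean norm:
\begin{equation}\label{eq:Cert}
F=|P|^2+\sum_{(i,j)\in E}|Q_{ij}|^2\,T_iT_j .
\end{equation}
Then $|P|^2\le F$ on $\Delta$, with equality at the vertices. We are free to enlarge $N$ by appending zeros, and to multiply $P$ by a constant orthogonal matrix. If $B$ is a subcomplex of $\Delta$, restriction maps $\Co(\Delta)$ onto $\Co(B)$ and $M(\Delta)$ onto $M(B)$, because the tent functions are generators.

We will use three known results.

\begin{Thm}\label{thm:Known}\leavevmode
\begin{enumerate}
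\item \textup{(\cite{Pu}, \cite[Cor.~2.2]{Pl})} Every strictly positive element of $\Co(\Delta)$ lies in $\QM(T_1,\dots,T_m)$.
\item \textup{(\cite[\S1.21]{Sz}, \cite[Cor.~3.3]{Sch06})} If $\tau$ is a simplex of dimension at most two, then $\sP(\tau)$ is the preordering generated by the barycentric coordinates.
\item \textup{(\cite[Prop.~6.1]{Sch00})} If $\tau$ is a simplex of dimension three, then the preordering $\sP(\tau)$ is not finitely generated.
\end{enumerate}
\end{Thm}

\begin{Lemma}\label{lem:Preordering}
If $\dim\Delta\le2$, then $M(\Delta)$ is the preordering generated by $T_1,\dots,T_m$. It contains all strictly positive functions, and every non-negative polynomial on a face of $\Delta$ extends to an element of $M(\Delta)$.
\end{Lemma}

\begin{proof}
For the first claim we need that all square-free monomials in the $T_i$ lie in $M(\Delta)$. Those of degree at least four vanish. For degrees one and three, use
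\[
T_i=T_i^2+\sum_{j\ne i}T_iT_j,\qquad T_iT_jT_k=T_i^2\,T_jT_k+T_j^2\,T_iT_k+T_k^2\,T_iT_j
\]
(compare \cite[Remark~2.7]{Pl}). The other claims follow from Thm.~\ref{thm:Known}(1) and (2).
\end{proof}

The next lemma is a form of the archimedean local-global principle of \cite[\S2]{Sch06}; see also \cite[Lemma~2.1]{KMS}. We include the short proof. A \emph{complex point} is an $\R$-algebra homomorphism $z\colon\Co(\Delta)\to\C$.

\begin{Lemma}\label{lem:LocalGlobal}
Let $\dim\Delta\le2$ and $F\in\Co(\Delta)$. Suppose that for each complex point $z$ there is $G\in\sP(\Delta)$ with $z(G)\ne0$ and $GF\in M(\Delta)$. Then $F\in M(\Delta)$.
\end{Lemma}

\begin{proof}
By the Nullstellensatz, there is an identity $1=\sum_\alpha A_\alpha G_\alpha$ with $A_\alpha\in\Co(\Delta)$, $G_\alpha\in\sP(\Delta)$ and $G_\alpha F\in M(\Delta)$. The sum $G=\sum_\alpha G_\alpha$ is then strictly positive on $\Delta$. For every $Y\in\Co(\Delta)$,
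\[
F=\sum_\alpha\bigl(Y+(1-YG)A_\alpha\bigr)\,G_\alpha F .
\]
By the Weierstrass theorem we can take $Y$ so close to $1/G$ on $\Delta$ that all the coefficients $Y+(1-YG)A_\alpha$ are strictly positive. Now apply Lemma~\ref{lem:Preordering}.
\end{proof}

\begin{Remark}\label{rem:Support}
For a complex point $z$, the vertices $v_i$ with $z(T_i)\ne0$ span a non-empty face $\tau$, the \emph{support} of $z$. For every $G\in\Co(\Delta)$, the number $z(G)$ is the value of the polynomial $G|_\tau$ at the complex barycentric coordinates $z(T_i)$, since this is true for the generators.
\end{Remark}

\section{Positivity in dimension one}

The Markov--Luk\'acs theorem represents a non-negative polynomial on $[-1,1]$ as $p^2+(1-t^2)q^2$. We go through its classical proof \cite[\S1.21]{Sz} in order to record the signs of $p$ at the end points.

\begin{Lemma}\label{lem:Signs}
Let $f\in\R[t]$ be non-negative on $[-1,1]$ with $\deg(f)\le2k$, and let $s,s'\in\{\pm1\}$. If $ss'=(-1)^k$ or $\deg(f)<2k$, then $f=p^2+(1-t^2)q^2$ with
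\[
\deg(p)\le k,\quad\deg(q)\le k-1,\quad p(-1)=s\sqrt{f(-1)},\quad p(1)=s'\sqrt{f(1)}.
\]
\end{Lemma}

\begin{proof}
We may assume $f\ne0$ and $s'=1$. The Fej\'er--Riesz theorem \cite[\S1.2]{Sz} gives a real polynomial $h$ of degree $\deg(f)$, without zeros in the open unit disc, such that $h(0)>0$ and $f(\cos\theta)=|h(e^{i\theta})|^2$. In particular, $h(\pm1)=\sqrt{f(\pm1)}$. Write
\[
e^{-ik\theta}h(e^{i\theta})=p(\cos\theta)+i\sin\theta\cdot q(\cos\theta)
\]
with real polynomials $p,q$. Only frequencies between $-k$ and $k$ occur, which gives the degree bounds. We have $f=p^2+(1-t^2)q^2$, $p(1)=h(1)$ and $p(-1)=(-1)^kh(-1)$. If $\deg(f)<2k$, we may use $\zeta h(\zeta)$ in place of $h(\zeta)$, and this reverses the sign of $p(-1)$.
\end{proof}

\begin{Thm}\label{thm:Graphs}
Let $\dim\Delta=1$ and $d\ge0$, and put
\[
D=\begin{cases}d+2&\text{if $d\equiv2\pmod 4$ and $\Delta$ contains an odd cycle,}\\ 2\lceil d/2\rceil&\text{otherwise.}\end{cases}
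\]
Every $F\in\sP(\Delta)$ with $\deg(F)\le d$ can be written as
\[
F=P^2+\sum_{(i,j)\in E}Q_{ij}^2T_iT_j
\]
with $P,Q_{ij}\in\Co(\Delta)$, $\deg(P^2)\le D$ and $\deg(Q_{ij}^2)\le D-2$. Conversely, there is $F\in\sP(\Delta)$ of degree $d$ all of whose certificates have $\deg(S)\ge D$.
\end{Thm}

\begin{proof}
Let $D=2k$. If $d<2k$ or $k$ is even, put $s_i=1$ for all $i$. In the remaining case $\Delta$ is bipartite, and we choose signs $s_i$ with $s_is_j=-1$ for all $(i,j)\in E$. On the edge $v_iv_j$ use the coordinate $t=2T_j-1$, so that $1-t^2=4T_iT_j$. Lemma~\ref{lem:Signs} represents $F$ on this edge as $p_{ij}^2+(1-t^2)q_{ij}^2$, with signs $s_i$ and $s_j$ at the end points. Hence the $p_{ij}$ are the restrictions of a function $P\in\Co(\Delta)$ with $P(v_i)=s_i\sqrt{F(v_i)}$ at all vertices, including the isolated ones. Take $Q_{ij}=2q_{ij}(2T_j-1)$.

For the converse, we write certificates as in \eqref{eq:Cert}, with $S=|P|^2$. Let $d=2l-1$ be odd. Choose an edge $v_iv_j$ and a polynomial $r$ of degree $l-1$ with $l-1$ distinct roots in $(0,1)$, and put $F=(1-T_j)\,r(T_j)^2$. On this edge, the vector $P$ has $l$ zeros, and $P(v_i)\ne0$. So $\deg(S)\ge2l=D$.

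Let $d=2l$ be even. The Chebyshev polynomial $c_l$ has $l$ distinct roots in $(-1,1)$ and satisfies $c_l(\pm1)=(\pm1)^l$. Let $F$ be $c_l(t)^2$ on every edge and $1$ at isolated vertices. On each edge, $P$ is non-zero and divisible by $c_l$, so $\deg(S)\ge d$. If $\deg(S)<d+2$, then on each edge $P$ is a constant vector times $c_l$. For odd $l$, this gives $P(v_i)=-P(v_j)\ne0$ for all $(i,j)\in E$, so that $\Delta$ has no odd cycle.
\end{proof}

\section{Positivity in higher dimensions}

We now come to the classification announced in the introduction.

\begin{Thm}\label{thm:Main}
For a simplicial complex $\Delta$, the following are equivalent:
\begin{enumerate}
\item $\sP(\Delta)=M(\Delta)$.
\item $\sP(\Delta)$ is a finitely generated quadratic module.
\item The link of every vertex of $\Delta$ is a forest.
\end{enumerate}
\end{Thm}

The proof rests on a description of $M(\Delta)$ for $\dim\Delta\le2$, for which we need some notation. Let $\sO\subset\R(x)$ be the ring of rational functions without poles in $[0,\infty)$. On $\sO^N\oplus\sO^N$, consider the quadratic form
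\[
q(a,b)=|a|^2+x|b|^2 .
\]
The first summand, if non-zero, has even order at $x=0$, and the second has odd order. For $w=(a,b)\ne0$, it follows that $q(w)\ne0$ and that the \emph{direction}
\[
\delta(w)=\lim_{x\downarrow0}\frac{a(x)}{\sqrt{q(w)(x)}}\in\R^N
\]
exists. It is a unit vector if $q(w)$ has even order at $0$, and it is zero otherwise. We put $\delta(0)=0$.

Let $\dim\Delta\le2$, let $F\in\sP(\Delta)$, and fix a vertex $v_0$ with neighbours $v_j$, $j\in J$. On the open star $\Omega=\{T_0>0\}$ we use the coordinates $x_j=T_j/T_0$, so that $T_0=(1+\sum_jx_j)^{-1}$. They turn the edges at $v_0$ into half-axes and the triangles at $v_0$ into quadrants. A certificate \eqref{eq:Cert} for the restriction of $F$ to a triangle $\sigma(v_0,v_j,v_k)$ becomes
\begin{equation}\label{eq:Quadrant}
F=|a_{jk}|^2+x_j|b_{jk}|^2+x_k|b_{kj}|^2+x_jx_k|c_{jk}|^2,
\end{equation}
where $a_{jk}=P$, $b_{jk}=T_0Q_{0j}$, $b_{kj}=T_0Q_{0k}$ and $c_{jk}=T_0Q_{jk}$. Setting $x_k=0$ in $(a_{jk},b_{jk})$ gives an element of $\sO^N\oplus\sO^N$ in the variable $x_j$, whose direction we denote by $\delta_j$. In the same way, $(a_{jk},b_{kj})$ gives $\delta_k$.

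\begin{Def}\label{def:Completable}
Call $j\in J$ \emph{even} if the restriction of $F$ to the edge $v_0v_j$ is non-zero and has even order, possibly zero, at $v_0$. Let $\Gamma(F,v_0)$ be the subgraph of the link of $v_0$ induced on the even neighbours. For an edge $jk$ of this graph, let $I_{jk}\subset[-1,1]$ be the set of all inner products $\langle\delta_j,\delta_k\rangle$ that arise from certificates for $F$ on the single triangle $\sigma(v_0,v_j,v_k)$. We say that $F$ is \emph{completable at $v_0$} if there are unit vectors $u_j$ in some euclidean space, one for each even $j$, such that
\[
\langle u_j,u_k\rangle\in I_{jk}\quad\text{for all edges $jk$ of $\Gamma(F,v_0)$.}
\]
\end{Def}

\begin{Remark}\label{rem:Easy}
Each $I_{jk}$ is non-empty by Lemma~\ref{lem:Preordering}, and convex combinations of certificates show that it is an interval. Thus we ask for a positive semidefinite matrix with unit diagonal and with certain entries in prescribed intervals. There are two cases in which a solution is immediate. If $\Gamma(F,v_0)$ is a forest, choose the $u_j\in\R^2$ one at a time, moving away from a root in each tree. If $F(v_0)>0$, then all $j\in J$ are even and all $I_{jk}$ equal $\{1\}$, so we can take the same vector for all $j$.
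\end{Remark}

\begin{Thm}\label{thm:Criterion}
Let $\dim\Delta\le2$. A function $F\in\sP(\Delta)$ lies in $M(\Delta)$ if and only if it is completable at every vertex.
\end{Thm}

The following lemma will let us change a certificate along one side of a quadrant without disturbing it along the other.

\begin{Lemma}\label{lem:Reflection}
Let $\xi,\eta\in\sO^N\oplus\sO^N$ satisfy $q(\xi)=q(\eta)$ and $\delta(\xi)=\delta(\eta)$. Then there is a $2N\times2N$ matrix $U$ over $\sO$ that preserves $q$, such that $U\xi=\eta$ and such that the first $N$ rows of $U(0)$ are $(I_N\ \ 0)$.
\end{Lemma}

\begin{proof}
For $w=(a,b)\ne0$, the reflection in $w$ with respect to $q$ is
\[
R_w=I_{2N}-\frac{2}{q(w)}\begin{pmatrix}aa^t&x\,ab^t\\ ba^t&x\,bb^t\end{pmatrix}.
\]
For $x>0$ we have $|a|^2\le q(w)$ and $x|b|^2\le q(w)$. After division by $q(w)$, the entries of the two diagonal blocks are therefore bounded by $1$, those of the upper right block by $x^{1/2}$, and those of the lower left block by $x^{-1/2}$. Being rational functions, they have no poles in $[0,\infty)$. So $R_w$ is a matrix over $\sO$, and the first $N$ rows of $R_w(0)$ are
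\[
\bigl(I_N-2\delta(w)\delta(w)^t\quad 0\bigr).
\]

Let $\xi=(a,b)$, $\eta=(a',b')$, $f=q(\xi)$ and $\delta=\delta(\xi)$. If $f=0$, take $U=I_{2N}$. Otherwise we may assume $\langle b,b'\rangle\ge0$ for small $x>0$, since the map $(a,b)\mapsto(a,-b)$ preserves $q$ and has the required first rows. Consider the limits of the unit vectors $(a,\sqrt x\,b)/\sqrt f$ and $(a',\sqrt x\,b')/\sqrt f$ as $x\downarrow0$. If $f$ has even order, both are $(\delta,0)$. If $f$ has odd order, they are of the form $(0,\beta)$ and $(0,\beta')$ with $\langle\beta,\beta'\rangle\ge0$. In both cases $\xi+\eta\ne0$ and $\delta(\xi+\eta)=\delta$.

Put $U=R_\eta R_{\xi+\eta}$. From $q(\xi)=q(\eta)$ we get $R_{\xi+\eta}\xi=-\eta$, hence $U\xi=\eta$. The first $N$ rows of $U(0)$ are $\bigl((I_N-2\delta\delta^t)^2\ \ 0\bigr)=(I_N\ \ 0)$, because $\delta$ is zero or a unit vector.
\end{proof}

\begin{Prop}\label{prop:Vertex}
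Let $\dim\Delta\le2$, and let $F\in\sP(\Delta)$ be completable at $v_0$. Then there is $G\in\Co(\Delta)$, strictly positive on $\Omega=\{T_0>0\}$, with $G^2F\in M(\Delta)$.
\end{Prop}

\begin{proof}
If $v_0$ is isolated, take $G=T_0$. Otherwise choose vectors $u_j\in\R^N$ as in Def.~\ref{def:Completable}, with $N$ large, taking them all equal if $F(v_0)>0$. Put $u_j=0$ if $j\in J$ is not even.

For each $j\in J$, a certificate on the edge $v_0v_j$ gives a pair $\eta_j=(a_j,b_j)\in\sO^N\oplus\sO^N$ in the variable $x_j$, with $q(\eta_j)=F$ on the $x_j$-axis. After a constant orthogonal transformation, $\delta(\eta_j)=u_j$. The vector $a_0=a_j(0)=\sqrt{F(v_0)}\,u_j$ is then independent of $j$.

For each edge $jk$ of the link, there is a representation \eqref{eq:Quadrant} with $\delta_j=u_j$ and $\delta_k=u_k$. Indeed, if $j$ and $k$ are both even, we start from a certificate with $\langle\delta_j,\delta_k\rangle=\langle u_j,u_k\rangle$, and otherwise from an arbitrary one. The pairs $(\delta_j,\delta_k)$ and $(u_j,u_k)$ have the same Gram matrix, so a constant orthogonal matrix takes one to the other.

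Lemma~\ref{lem:Reflection} gives a matrix $U(x_j)$ that sends $(a_{jk},b_{jk})|_{x_k=0}$ to $\eta_j$. Apply it to the pair $(a_{jk},b_{jk})$ on the whole quadrant. This preserves \eqref{eq:Quadrant}. By the condition on $U(0)$, it also leaves $(a_{jk},b_{kj})|_{x_j=0}$ unchanged. We can therefore repeat the step with $j$ and $k$ exchanged, and we arrive at
\[
(a_{jk},b_{jk})|_{x_k=0}=\eta_j,\qquad(a_{jk},b_{kj})|_{x_j=0}=\eta_k .
\]
All entries are rational functions of $x_j,x_k$ with denominators that are strictly positive on $[0,\infty)^2$. Through the coordinates $x_j,x_k$, we regard them as functions on all of $\Omega$. Define
\[
a=a_0+\sum_j(a_j-a_0)+\sum_{jk}(a_{jk}-a_j-a_k+a_0),\qquad
\tilde b_j=b_j+\sum_k(b_{jk}-b_j),
\]
where $jk$ runs over the edges of the link, and $k$ in the last sum over the neighbours of $j$ in the link. On the $x_j$-axis we have $(a,\tilde b_j)=(a_j,b_j)$, and on the quadrant $jk$ we have $(a,\tilde b_j,\tilde b_k)=(a_{jk},b_{jk},b_{kj})$. Hence
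\[
F=|a|^2+\sum_jx_j|\tilde b_j|^2+\sum_{jk}x_jx_k|c_{jk}|^2\quad\text{on }\Omega .
\]
Let $g$ be a common denominator that is strictly positive on $[0,\infty)^J$, and put $G=T_0^lg$. For large $l$, the function $G$ and all entries of $Ga$, $G\tilde b_j/T_0$ and $Gc_{jk}/T_0$ are given by elements of the ideal $T_0\,\Co(\Delta)$. The identity
\[
G^2F=|Ga|^2+\sum_j|G\tilde b_j/T_0|^2\,T_0T_j+\sum_{jk}|Gc_{jk}/T_0|^2\,T_jT_k
\]
holds on $\Omega$, and both sides vanish elsewhere.
\end{proof}

The multiplier just constructed may vanish at points of the complex line through an edge that do not belong to the edge. To apply Lemma~\ref{lem:LocalGlobal}, we need other multipliers for these points.

\begin{Prop}\label{prop:Edge}
Let $B$ be a complex formed by triangles $\sigma_j=\sigma(v_1,v_2,v_j)$, $j=3,\dots,r$, with common edge $\tau=\sigma(v_1,v_2)$. Let $F\in\sP(B)$ and $\zeta\in\C\setminus\{0,1\}$. Then there is $G\in\sP(B)$ such that $GF\in M(B)$ and such that $G|_\tau$, as a polynomial in $T_2$, does not vanish at $\zeta$.
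\end{Prop}

\begin{proof}
The link of $v_1$ in $B$ is a tree. For $\zeta\in(0,1)$, the claim thus follows from Remark~\ref{rem:Easy} and Prop.~\ref{prop:Vertex}. Assume $\zeta\notin[0,1]$. The functions $x=T_2$ and $y=T_3+\dots+T_r$ are affine coordinates on each $\sigma_j$, and $\tau=\{y=0\}$.

We first note that every $Z\in\sP(B)$ vanishing on $\tau$ lies in $M(B)$. On $\sigma_j$, it is the product of $T_j$ with a non-negative polynomial, which extends to some $Z_j\in M(B)$ by Lemma~\ref{lem:Preordering}. Hence $Z=\sum_{j\ge3}T_jZ_j\in M(B)$. In particular, we may assume $F|_\tau\ne0$.

Write
\[
F|_\tau=c^2f\quad\text{in }\R[x],\qquad F|_{\sigma_j}=p_j^2g_j\quad\text{in }\R[x,y],
\]
with $f$ and $g_j$ square-free. By continuity, $f\ge0$ on $[0,1]$ and $g_j\ge0$ on $\sigma_j$. Since $p_j(x,0)^2$ divides $c^2f$, we have $c=c_j(x)\,p_j(x,0)$ for some $c_j\in\R[x]$, and then $g_j(x,0)=c_j^2f$. The polynomials $c_jp_j$ agree on $\tau$, so they define a function $C\in\Co(B)$. Put $H=C^2f(x)$. By Lemma~\ref{lem:Signs}, $f$ is a square plus $x(1-x)$ times a square. As $x(1-x)=\sum_{j\ne2}T_2T_j$, it follows that $H\in M(B)$. On $\sigma_j$,
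\[
H=p_j^2\,g_j(x,0)=p_j^2\,(g_j+yh_j)
\]
for some $h_j\in\R[x,y]$.

A zero of $g_j$ in the interior of $\sigma_j$ is a local minimum, and hence a singular point of the reduced curve $g_j=0$. There are only finitely many of these, and $g_j$ has only finitely many zeros on $\tau$. The other two edges of $\sigma_j$ lie in $\{T_1T_2=0\}$. So there is a non-zero $w\in\R[x]$, with all its complex roots in $[0,1]$, such that $T_1T_2w(x)$ vanishes at all zeros of $g_j$ in $\sigma_j$, for every $j$. By the \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, there are $l\ge1$ and $K>0$ such that $u=(T_1T_2w(x))^{2l}$ satisfies $u|h_j|\le Kg_j$ on $\sigma_j$ for all $j$.

Put $G=u+Ky\in\sP(B)$. On $\sigma_j$ we find
\[
GF-uH=y\,p_j^2\,(Kg_j-uh_j)\ge0 .
\]
This function vanishes on $\tau$, so it lies in $M(B)$. Since $u$ is a square, $GF\in M(B)$. Finally, $G|_\tau=(x(1-x)w(x))^{2l}$ does not vanish at $\zeta$.
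\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Criterion}]
Suppose that $F$ has a certificate \eqref{eq:Cert}, and let $v_0$ be a vertex. For even $j$, let $u_j$ be the limit of $P/\sqrt F$ at $v_0$ along the edge $v_0v_j$. Restricting the certificate to a triangle shows that $\langle u_j,u_k\rangle\in I_{jk}$.

Conversely, let $F$ be completable at every vertex. We verify the hypothesis of Lemma~\ref{lem:LocalGlobal} for a complex point $z$ with support $\tau$ (Remark~\ref{rem:Support}).

If $\tau$ is a vertex, then $z$ is evaluation at that vertex, and Prop.~\ref{prop:Vertex} applies.

If $\tau$ is a maximal face, choose $H\in M(\Delta)$ with $H|_\tau=F|_\tau$. Since $T_\tau$ vanishes outside $\tau$, we have $T_\tau F=T_\tau H\in M(\Delta)$, and $z(T_\tau)\ne0$.

In the remaining case $\tau$ is an edge, say $\sigma(v_1,v_2)$, that lies in some triangle. Let $B$ be the union of the triangles containing $\tau$. The number $\zeta=z(T_2)=1-z(T_1)$ is different from $0$ and $1$. Take $G$ as in Prop.~\ref{prop:Edge}, extend it to $\tilde G\in\Co(\Delta)$, and extend $G\cdot F|_B$ to $H\in M(\Delta)$. Since $T_1T_2$ vanishes outside $B$, the function $T_1T_2\tilde G$ is non-negative, and $T_1T_2\tilde GF=T_1T_2H\in M(\Delta)$. Moreover, $z(T_1T_2\tilde G)\ne0$.
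\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Main}]
By Thm.~\ref{thm:Criterion} and Remark~\ref{rem:Easy}, (3) implies (1), and it is clear that (1) implies (2). Assume that $\sP(\Delta)=\QM(H_1,\dots,H_s)$.

Suppose that $\Delta$ has a face $\tau$ of dimension three. Sending all vertices outside $\tau$ to one vertex of $\tau$ defines a simplicial retraction $\Delta\to\tau$. Composition with it extends each element of $\sP(\tau)$ to an element of $\sP(\Delta)$. So the restrictions of $H_1,\dots,H_s$ generate $\sP(\tau)$, contrary to Thm.~\ref{thm:Known}(3). Hence $\dim\Delta\le2$.

Suppose next that the link of a vertex $v_0$ contains a cycle $v_1,\dots,v_r$. In what follows, the index $r+1$ stands for $1$. On the triangle $\sigma_j=\sigma(v_0,v_j,v_{j+1})$, with affine coordinates $T_j,T_{j+1}$, consider for $\lambda>4$ the polynomial $p_j$ given by
\[
p_1=T_1-T_2-\lambda T_1T_2,\qquad p_j=T_j+T_{j+1}-\lambda T_jT_{j+1}\quad(2\le j\le r).
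\]
Each $p_j$ is irreducible. It changes sign on $\sigma_j$, so it has infinitely many zeros there and divides every polynomial that vanishes at all of them. Different values of $\lambda$ give non-proportional polynomials. We can therefore fix $\lambda$ so that no $p_j$ divides any of the non-zero polynomials among $H_1|_{\sigma_j},\dots,H_s|_{\sigma_j}$. Put
\[
L=\sum_{j=1}^r(T_j-\lambda T_jT_{j+1}),\qquad F=T_0^2\bigl(L^2-4T_1T_2(1-\lambda T_2)\bigr).
\]
Then $F=T_0^2p_j^2$ on $\sigma_j$ for $j=1,\dots,r$. Outside $\sigma_1$ we have $T_0T_1T_2=0$, and thus $F=T_0^2L^2$. So $F\in\sP(\Delta)$, and by assumption $F=\sum_\alpha G_\alpha Q_\alpha^2$ with $G_\alpha\in\{1,H_1,\dots,H_s\}$ and $Q_\alpha\in\Co(\Delta)$.

All summands vanish at the zeros of $F$. Whenever $G_\alpha|_{\sigma_j}\ne0$, it follows that $Q_\alpha|_{\sigma_j}=p_jq_{\alpha j}$ for some polynomial $q_{\alpha j}$. On $\sigma_1$ we obtain $T_0^2=\sum G_\alpha q_{\alpha1}^2$, summed over the $\alpha$ with $G_\alpha|_{\sigma_1}\ne0$. Hence there is an $\alpha$ with $G_\alpha(v_0)>0$ and $q_{\alpha1}(v_0)\ne0$. For this $\alpha$, all of $q_{\alpha1},\dots,q_{\alpha r}$ are defined. On the common edge of $\sigma_j$ and $\sigma_{j+1}$ we have $p_{j+1}=T_{j+1}$, while $p_j=T_{j+1}$ for $j\ne1$ and $p_1=-T_2$. The continuity of $Q_\alpha$ now gives
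\[
-q_{\alpha1}(v_0)=q_{\alpha2}(v_0)=\dots=q_{\alpha r}(v_0)=q_{\alpha1}(v_0),
\]
a contradiction.
\end{proof}

Even when links contain cycles, Thm.~\ref{thm:Criterion} provides ways of certifying every non-negative function.

\begin{Cor}\label{cor:All}
Let $\dim\Delta\le2$ and $F\in\sP(\Delta)$.
\begin{enumerate}
\item If $F$ is positive at each vertex whose link contains a cycle, then $F\in M(\Delta)$.
\item We have $T_iT_jF\in M(\Delta)$ for all $(i,j)\in E$. In particular, $WF\in M(\Delta)$ for the function $W=\sum_{(i,j)\in E}T_iT_j$, which vanishes only at the vertices.
\item There is a subdivision $\Delta'$ of $\Delta$, with at most nine new vertices in each triangle and none on the edges, such that $F\in M(\Delta')$.
\end{enumerate}
\end{Cor}

\begin{proof}
In each case we apply Thm.~\ref{thm:Criterion}. Part (1) follows from Remark~\ref{rem:Easy}. For (2), note that $T_iT_jF$ vanishes on all edges other than $v_iv_j$, so none of the graphs $\Gamma(T_iT_jF,v)$ has an edge.

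For (3), consider a triangle $\sigma$ with $F|_\sigma\ne0$ and a vertex $v$ of $\sigma$ with $F(v)=0$. Let $h$ be the lowest homogeneous part of $F|_\sigma$ at $v$, of degree $k\ge1$. There is a vector $w$ pointing from $v$ into the interior of $\sigma$ with $h(w)>0$. Choose $w_1,w_2,w_3$ close to $w$, on three distinct rays in this order. For $i=1,2$, the form $h(xw_i+yw_{i+1})$ is close to $h(w)(x+y)^k$, so all its coefficients are positive. For small $\epsilon>0$, we can absorb the terms of higher order and write
\[
F\bigl(v+\epsilon(xw_i+yw_{i+1})\bigr)=\sum_{l=0}^kx^ly^{k-l}g_l(x,y),
\]
with polynomials $g_l$ that are strictly positive on $\{x,y\ge0,\ x+y\le1\}$. Thus $F$ is positive at the three points $v_i'=v+\epsilon w_i$. Moreover, on each of the two triangles $\sigma(v,v_i',v_{i+1}')$, it is the sum of a non-negative polynomial vanishing on $\{x=0\}$ and one vanishing on $\{y=0\}$. Concatenating certificates for the two summands gives a certificate whose two directions at $v$ are orthogonal.

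Do this for all such pairs $(\sigma,v)$, with $\epsilon$ so small that the small triangles at different corners of $\sigma$ are disjoint. Complete them to a triangulation of $\sigma$ without further vertices, by inserting non-crossing segments as long as possible. This defines $\Delta'$.

By Remark~\ref{rem:Easy}, we only have to check completability in $\Delta'$ at the old vertices $v$ with $F(v)=0$. If an edge of the old link comes from a triangle on which $F$ vanishes identically, its end points are not even. Every other edge of the old link has been replaced by a path that has $v_1',v_2',v_3'$ as consecutive inner vertices. Deleting all the middle points $v_2'$ from the new graph $\Gamma(F,v)$ therefore leaves a forest. Choose unit vectors on this forest as in Remark~\ref{rem:Easy}, and assign to each deleted point a unit vector orthogonal to all of them.
\end{proof}

\begin{Remark}
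Part (2) has no analogue in higher dimensions. Let $W$ be any element of $\sP(\Delta)$ that is positive at an interior point $o$ of a $3$-face $\tau$. Extend the Motzkin form, in affine coordinates on $\tau$ centred at $o$, to $F\in\sP(\Delta)$ by a simplicial retraction. The lowest homogeneous part at $o$ of a non-zero element of $M(\tau)$ is a sum of squares, and the Motzkin form is not. So $WF\notin M(\Delta)$. This is the local argument of \cite{Sch00}.
\end{Remark}

\begin{Examples}\leavevmode
\begin{enumerate}
\item In a triangulated compact surface, the link of a boundary vertex is a path and the link of an interior vertex is a cycle. So $\sP(\Delta)=M(\Delta)$ holds exactly when all vertices lie on the boundary. This is the case for a polygon triangulated by diagonals and for the M\"obius strip with five vertices, but for no closed surface.

\item Let $\Delta$ be the cone with apex $v_0$ over a graph $\Gamma$. For $0\le\beta\le1$, the function
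\[
F_\beta=\sum_{j\ne0}T_j^2-2\beta\sum_{jk\text{ edge of }\Gamma}T_jT_k
\]
is non-negative, and it equals $1$ at the vertices of $\Gamma$. At $v_0$ we have $I_{jk}=[-1,-\beta]$. Indeed, in any certificate on $\sigma(v_0,v_j,v_k)$, the linear part of $P$ is $T_j\delta_j+T_k\delta_k$, and $|P|^2\le F_\beta$ forces $\langle\delta_j,\delta_k\rangle\le-\beta$. Conversely, unit vectors with this property give the certificate
\[
|T_j\delta_j+T_k\delta_k|^2+2\bigl(-\beta-\langle\delta_j,\delta_k\rangle\bigr)T_jT_k .
\]
Hence $F_\beta\in M(\Delta)$ if and only if there are unit vectors with $\langle u_j,u_k\rangle\le-\beta$ along all edges of $\Gamma$. If $\Gamma$ is a $3$-cycle, this means $\beta\le\frac12$, as one sees by expanding $|u_1+u_2+u_3|^2$. For $\frac12<\beta<1$, we obtain a non-negative piecewise quadratic function, on a triangle subdivided at one interior point, that has a single zero and no certificate.
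\end{enumerate}
\end{Examples}

\end{document}
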